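# Set-Valued Vector Equilibrium Problems. The Exact Cone Conditions in Fu's Existence Theorems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two theorems of Fu give Pareto solutions of set-valued vector equilibrium problems for a pointed, closed convex cone with nonempty interior, provided that the cone admits a strictly positive continuous functional. Keeping the other hypotheses, we determine the cones for which each theorem is true. For the first theorem, which covers compact feasible sets, the exact condition is a countable version of Kelley's criterion. It is strictly weaker than Fu's condition, but it is not automatic. For the second theorem, Fu's condition is necessary. If the nonmonotone term vanishes, the first theorem needs no additional condition on the cone.

**Key words:** Coercivity, Pareto solution, Set-valued mapping, Strictly positive functional, Vector equilibrium problem

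## 1. Introduction

Let $D$ be a convex set and let $g,h$ be real functions on $D\times D$. Blum and Oettli [3] studied the problem of finding $x\in D$ with
$$g(x,y)+h(x,y)\ge 0,\qquad \forall y\in D,$$
where $g$ is monotone and $h$ is upper semi-continuous in $x$. Their existence theorems were carried over to vector mappings by Tan and Tinh [14], and to set-valued mappings by Fu [8].

Let $Y$ be a locally convex space ordered by a pointed, closed convex cone $C$ with nonempty interior. Given $G,H:D\times D\to 2^Y$, we study the following problem, labelled as in [8]:

(VEP 3) Find $x\in D$ such that $[G(x,y)+H(x,y)]\cap(-C\setminus\{0\})=\emptyset$ for all $y\in D$.

Its solutions are known as Pareto, efficient or strong solutions. Theorems 1 and 2 of [8] give a solution under common hypotheses (i)–(v) and a coercivity condition, respectively (vi) and (vi)′. These are recalled in Section 3. Both theorems also assume:

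($\Delta$) Some pointed, closed convex cone contains $C\setminus\{0\}$ in its interior.

Vector optimization needs no such assumption, since a nonempty compact set has efficient points for every pointed, closed convex cone [4]. It is therefore natural to ask for which cones the two theorems are true. Other sufficient conditions for single-valued forms of (VEP 3) are given in [1, 2, 6, 7], but we know of no published answer to this question.

The answer is in the table below. Each entry is necessary and sufficient for all problems of the given class that satisfy (i)–(v) to be solvable.

| | coercivity (vi) | coercivity (vi)′ |
|---|---|---|
| general $G$ and $H$ | ($\Delta_0$), Theorem 1 | ($\Delta$), Theorem 2 |
| $H\equiv\{0\}$ | no further condition, Theorem 3 | ($\Delta$), Theorem 2 |

The sufficiency of ($\Delta$) is Fu's result. Condition ($\Delta_0$) is introduced in Section 2. In Section 4 we show that it can fail, and that it can hold when ($\Delta$) fails.

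## 2. Preliminaries

Throughout, $Y\ne\{0\}$ is a real locally convex Hausdorff space, $C\subset Y$ is a pointed, closed convex cone, and $e\in\operatorname{int}C$ is fixed. We write $z\le z'$ if $z'-z\in C$, and put
$$C_1=\{c\in C\setminus\{0\}:c\le e\},\qquad \Sigma=\{f\in Y^*:f\ge0\text{ on }C,\ f(e)=1\}.$$
Every nonzero element of $C$ has a positive multiple in $C_1$. The set $\Sigma$ is convex and weak\* compact. By the Hahn–Banach theorem,
$$s(z):=\min\{r\in\mathbb R:z\le re\}=\max_{f\in\Sigma}f(z),$$
and $z\in C$ if and only if $f(z)\ge0$ for all $f\in\Sigma$. A functional is *strictly positive* if it is positive on $C\setminus\{0\}$.

**DEFINITION 1** ([8]). Let $D$ be a convex subset of a locally convex space, and let $T:D\to2^Y$.

(i) $T$ is *$C$-l.s.c.* at $x$ if, given $z\in T(x)$ and $\varepsilon>0$, the set $T(x')$ contains an element $\ge z-\varepsilon e$ for all $x'$ near $x$. It is *$(-C)$-l.s.c.* at $x$ if the same holds with an element $\le z+\varepsilon e$.

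(ii) $T$ is *$C$-convex* if $(1-t)T(x)+tT(y)\subset T((1-t)x+ty)+C$ for all $x,y\in D$ and $t\in[0,1]$.

(iii) A mapping $G:D\times D\to2^Y$ is *monotone* if $G(x,y)+G(y,x)\subset-C$ for all $x,y\in D$.

In [8], part (i) is stated with arbitrary neighbourhoods of $z$. The two forms agree, because $z\mp\varepsilon e\pm C$ is a neighbourhood of $z$, and every neighbourhood of $z$ contains $z\pm\varepsilon e$ for small $\varepsilon$.

**DEFINITION 2.** The cone $C$ satisfies ($\Delta_0$) if, for every countable family $\mathcal A$ of subsets of $C_1$, there is a function $u:C_1\to(0,\infty)$ such that
$$\sum_{i=1}^k t_i\,u(c_i)\le\sup\Big\{s\Big(\sum_{i=1}^k t_ia_i\Big):a_1\in A_1,\dots,a_k\in A_k\Big\}\tag{1}$$
whenever $k\ge1$, $t_i\ge0$ and $c_i\in A_i\in\mathcal A$. Repetitions are allowed.

**REMARK 1.** If the word "countable" is deleted, we may take for $\mathcal A$ the family of all singletons. By the Mazur–Orlicz theorem [10], (1) then says that $u\le f$ for some $f\in\Sigma$. This is the linear form of Kelley's criterion for strictly positive measures [9], which motivates Definition 2.

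The equivalence in the next lemma is standard.

**LEMMA 1.** *Condition ($\Delta$) holds if and only if some $f\in\Sigma$ is strictly positive. In that case ($\Delta_0$) holds.*

*Proof.* Let $\widetilde C$ be a cone as in ($\Delta$). There is a nonzero continuous functional that is nonnegative on $\widetilde C$. It is positive on $\operatorname{int}\widetilde C$, hence strictly positive, and it can be normalized at $e$.

Conversely, let $f\in\Sigma$ be strictly positive. The continuous linear map $z\mapsto z+f(z)e$ is injective and sends $C\setminus\{0\}$ into $\operatorname{int}C$. The inverse image of $C$ is therefore a cone as in ($\Delta$). Finally, $u=f$ satisfies (1). □

We use the Fan–Browder fixed point theorem [5] in the following form.

**LEMMA 2.** *Let $K$ be a nonempty compact convex subset of a locally convex Hausdorff space. Let $O_1,\dots,O_r$ be an open cover of $K$, and let $y_1,\dots,y_r\in K$. Then there are a nonempty set $J\subset\{1,\dots,r\}$ and positive rationals $\lambda_i$, $i\in J$, with sum $1$, such that $\sum_{i\in J}\lambda_iy_i\in\bigcap_{i\in J}O_i$.*

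*Proof.* Let $(\beta_i)$ be a partition of unity subordinate to the cover. By Brouwer's theorem, the self-map $\lambda\mapsto(\beta_i(\sum_k\lambda_ky_k))_i$ of the standard simplex has a fixed point. Take its support as $J$. The required inclusion holds, and it persists under small changes of the weights in $J$. Hence the weights can be made rational. □

## 3. Existence of Pareto solutions

In this section $X$ is a real locally convex Hausdorff space, $D\subset X$ is nonempty, closed and convex, and $G,H:D\times D\to2^Y$ have nonempty values. The hypotheses of [8] are:

(i) $0\in G(x,x)\subset C$ and $0\in H(x,x)\subset C$ for all $x\in D$;

(ii) $G$ is monotone;

(iii) $t\mapsto G((1-t)x+ty,y)$, $t\in[0,1]$, is $(-C)$-l.s.c. at $0$ for all $x,y\in D$;

(iv) $G(x,\cdot)$ and $H(x,\cdot)$ are $C$-convex for all $x\in D$;

(v) $G(x,\cdot)$ is $C$-l.s.c. and $H(\cdot,y)$ is $(-C)$-l.s.c. for all $x,y\in D$.

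For a convex set $K\subset D$, let $\operatorname{core}_DK$ be the set of $a\in K$ such that the segment $(a,y]$ meets $K$ for every $y\in D\setminus K$. The two coercivity conditions are:

(vi) there is a nonempty compact convex $K\subset D$ such that, for each $x\in K\setminus\operatorname{core}_DK$, the set $G(x,a)+H(x,a)$ meets $-C$ for some $a\in\operatorname{core}_DK$;

(vi)′ there is a nonempty compact convex $B\subset D$ such that, for each $x\in D\setminus B$, the set $G(a,x)-H(x,a)$ meets $\operatorname{int}C$ for some $a\in B$.

If $D$ is compact, then (vi) holds with $K=D$. Put
$$\Phi(x,y)=G(x,y)+H(x,y),\qquad M(x,y)=H(x,y)-G(y,x)+C.$$
The next lemma puts the arguments of [8, Lemmas 4–6] in the form that we need.

**LEMMA 3.** *Assume* (i)–(v).

(a) *If $m\in M(x,y)$ and $\varepsilon>0$, then $m+\varepsilon e\in M(x',y)$ for all $x'$ near $x$.*

(b) *If $z\in\Phi(x,y)+C$ and $\varepsilon>0$, then $t(z+\varepsilon e)\in M(x,(1-t)x+ty)$ for all small $t>0$.*

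(c) *If $x=\sum\lambda_iy_i$ is a convex combination and $m_i\in M(x,y_i)$, then $\sum\lambda_im_i\in C$.*

(d) *If* (vi) *holds and $x\in K$ does not solve* (VEP 3), *then $-c\in\Phi(x,y)+C$ for some $y\in K$ and $c\in C_1$.*

*Proof.* Part (a) follows from (v).

(b) Choose $a\in G(x,y)$ and $b\in H(x,y)$ with $a+b\le z$, and put $x_t=(1-t)x+ty$. For small $t$, condition (iii) gives $a_t\in G(x_t,y)$ with $a_t\le a+\varepsilon e/2$. Take any $a'\in G(x_t,x)$. By (i) and (iv), we have $ta_t+(1-t)a'\ge0$, and there is $b'\in H(x,x_t)$ with $b'\le tb$. Hence, for small $t$,
$$b'-a'\le t\Big(b+\frac{a+\varepsilon e/2}{1-t}\Big)\le t(z+\varepsilon e).$$

(c) Monotonicity gives $M(x,y_i)\subset\Phi(x,y_i)+C$. By (iv) and (i), $\sum\lambda_im_i\in\Phi(x,x)+C\subset C$.

(d) There are $y'\in D$ and $z'\in\Phi(x,y')$ with $z'\in-C\setminus\{0\}$. If $y'\in K$, put $y=y'$ and $t=1$. Otherwise choose $a\in\operatorname{core}_DK$ such that $\Phi(x,a)$ meets $-C$; when $x\in\operatorname{core}_DK$, take $a=x$. Then $y=(1-t)a+ty'\in K$ for some $t\in(0,1]$. In both cases (iv) gives $tz'\in\Phi(x,y)+C$. Let $c$ be a sufficiently small positive multiple of $-z'$. □

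**THEOREM 1.** *For $Y$ and $C$ as in Section 2, the following are equivalent.*

(I) *$C$ satisfies ($\Delta_0$).*

(II) *For all $X,D,G,H$ satisfying* (i)–(vi), *problem* (VEP 3) *has a solution in $K$.*

(III) *Problem* (VEP 3) *has a solution whenever $D$ is compact and metrizable, $G\equiv\{0\}$, and* (i)–(v) *hold.*

The following lemma supplies the space on which a counterexample will be built when ($\Delta_0$) fails. Let $L=\{0,1\}^{\mathbb N}$, with the metric $d(p,p')=\sum_{n\ge1}2^{-n}|p_n-p_n'|$. Let $\mathcal C(L\times(0,1])$ be the Fréchet space of continuous real functions with the topology of uniform convergence on compact sets.

**LEMMA 4.** *Suppose that ($\Delta_0$) fails. Then there are a map $\pi:C_1\to L$, a compact convex set $N\subset\mathcal C(L\times(0,1])$ and functions $\kappa_g\in N$, $g\in\Sigma$, with the following properties.*

(a) *Each $\nu\in N$ takes values in $[0,1]$ and is nondecreasing in its second variable. We put $\nu(p,0)=\lim_{\tau\downarrow0}\nu(p,\tau)$.*

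(b) *$\kappa_g(\pi(c),0)\ge g(c)$ for all $g\in\Sigma$ and $c\in C_1$.*

(c) *For each $\nu\in N$ there is $c\in C_1$ with $\nu(\pi(c),0)=0$.*

*Proof.* Let $\mathcal A=\{A_n:n\ge1\}$ be a family for which no function $u$ satisfies (1). Define
$$\pi(c)=(1_{A_n}(c))_{n\ge1},\qquad \kappa_g(p,\tau)=\sup_{a\in C_1}\max\Big\{0,\ g(a)-\frac{d(p,\pi(a))}{\tau}\Big\}.$$
These functions have properties (a) and (b). They share a Lipschitz constant on each set $L\times[\tau_0,1]$, $\tau_0>0$. By the Arzelà–Ascoli theorem their closed convex hull $N$ is compact, and it satisfies (a).

Suppose that (c) fails for some $\nu$. Then $u(c)=\nu(\pi(c),0)$ is positive on $C_1$. Take finitely many $c_i\in A_{n_i}$ and $t_i\ge0$, and let $S$ be the corresponding supremum in (1). Fix $\tau\in(0,\min_i2^{-n_i}]$. If $a\notin A_{n_i}$, then $d(\pi(c_i),\pi(a))/\tau\ge1\ge g(a)$. Hence
$$\sum_it_i\kappa_g(\pi(c_i),\tau)\le\sum_it_i\sup_{a\in A_{n_i}}g(a)\le S,\qquad\forall g\in\Sigma.$$
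The bound passes to the closed convex hull, so $\sum t_iu(c_i)\le\sum t_i\nu(\pi(c_i),\tau)\le S$. Thus $u$ satisfies (1), contrary to the choice of $\mathcal A$. □

*Proof of Theorem 1.* (I) $\Rightarrow$ (II). Suppose that no point of $K$ is a solution. We encode part of the data in a countable family $\mathcal A$ and contradict (1).

*Step 1: the countable family.* By Lemma 3(d), (b) and (a), each $x\in K$ has a vector $c(x)\in C_1$ with the following property. For every integer $j\ge1$ there are a point $v_j(x)\in K$, a rational $t_j(x)>0$ and a neighbourhood $U_j(x)$ of $x$ in $K$ such that
$$t_j(x)\big(e/j-c(x)\big)\in M(x',v_j(x)),\qquad\forall x'\in U_j(x).\tag{2}$$

We have $0\in M(a,a)$ for all $a\in K$, and the topology of the compact set $K$ coincides with its weak topology. So Lemma 3(a) gives, for every $n\ge1$, a finite set $F_n\subset K$ and a cover of $K$ by sets
$$O_n(a)=\{x\in K:|\ell(x-a)|<1\ \ \forall\ell\in\Lambda_{n,a}\},\qquad a\in F_n,$$
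where each $\Lambda_{n,a}\subset X^*$ is finite and
$$e/n\in M(x',a),\qquad\forall x'\in O_n(a).\tag{3}$$
Let $\Lambda$ be the union of all the sets $\Lambda_{n,a}$, and let $Q$ be the set of rational convex combinations of points of $\bigcup_nF_n$. Both are countable.

Let $\mathcal E$ consist of all finite intersections of sets of the forms
$$\{x\in K:t_j(x)=t\},\quad\{x\in K:\ell(v_j(x))\in I\},\quad\{x\in K:(1-\delta)q+\delta K\subset U_j(x)\}.\tag{4}$$
Here $j\ge1$, $t\in\mathbb Q$, $\ell\in\Lambda$, $q\in Q$, $\delta\in\mathbb Q\cap(0,1)$, and $I$ is an open interval with rational endpoints. The family $\mathcal A=\{c(E):E\in\mathcal E\}$ is countable. Let $u$ be given by ($\Delta_0$) for this family.

*Step 2: a fixed point.* For each $x\in K$ choose $j(x)$ with $1/j(x)<u(c(x))$. Choose also a balanced open neighbourhood $V_x$ of $0$ in $X$ such that
$$(x+V_x+V_x)\cap K\subset U_{j(x)}(x).$$
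There is a finite set $F\subset K$ such that the sets $x+V_x$, $x\in F$, cover $K$. Since $K-K$ is bounded, some rational $\delta\in(0,1)$ satisfies $\delta(K-K)\subset V_x$ for all $x\in F$. Now choose $n$ so large that
$$\frac1{\delta n}<t_{j(x)}(x)\Big(u(c(x))-\frac1{j(x)}\Big),\qquad\forall x\in F.\tag{5}$$

Apply Lemma 2 to the sets $O_n(a)\cap(x+V_x)$ and the points $(1-\delta)a+\delta v_{j(x)}(x)$, where $(a,x)\in F_n\times F$. We obtain pairs $(a_i,x_i)$ and positive rational weights $\lambda_i$, $1\le i\le k$, with sum $1$. Put $j_i=j(x_i)$, $\theta_i=t_{j_i}(x_i)$ and $q=\sum\lambda_ia_i\in Q$. The conclusion of Lemma 2 is
$$\bar x:=(1-\delta)q+\delta\sum_i\lambda_iv_{j_i}(x_i)\in\bigcap_i\big(O_n(a_i)\cap(x_i+V_{x_i})\big).$$
In particular, for every $i$,
$$(1-\delta)q+\delta K\subset\big(\bar x+\delta(K-K)\big)\cap K\subset U_{j_i}(x_i).\tag{6}$$

*Step 3: independent replacement of the points $x_i$.* Membership in $\bigcap_iO_n(a_i)$ is determined by finitely many strict inequalities involving functionals from $\Lambda$. Therefore, by (4) and (6), there are sets $E_i\in\mathcal E$ with $x_i\in E_i$ and the following property. For every choice of $x_1'\in E_1,\dots,x_k'\in E_k$,
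$$t_{j_i}(x_i')=\theta_i,\qquad(1-\delta)q+\delta K\subset U_{j_i}(x_i')\qquad(1\le i\le k),$$
and the point
$$x'=\sum_i(1-\delta)\lambda_ia_i+\sum_i\delta\lambda_iv_{j_i}(x_i')$$
lies in $\bigcap_iO_n(a_i)$.

Since $x'\in(1-\delta)q+\delta K$, it also lies in every $U_{j_i}(x_i')$. By (2), (3) and Lemma 3(c),
$$\frac{1-\delta}{n}\,e+\delta\sum_i\lambda_i\theta_i\big(e/j_i-c(x_i')\big)\in C.$$
This holds for every choice of the $x_i'$. Using (5), we get
$$\sup_{x_i'\in E_i}s\Big(\sum_i\lambda_i\theta_ic(x_i')\Big)\le\frac1{\delta n}+\sum_i\frac{\lambda_i\theta_i}{j_i}<\sum_i\lambda_i\theta_i\,u(c(x_i)).$$
This contradicts (1) for the sets $A_i=c(E_i)$.

(II) $\Rightarrow$ (III). Take $K=D$.

(III) $\Rightarrow$ (I). Suppose that ($\Delta_0$) fails, and take $\pi$, $N$ and $\kappa_g$ from Lemma 4. Let $W$ be the set of nonnegative Borel measures on $L$ of mass at most $1$, with the weak\* topology of $\mathcal C(L)^*$. Then $D=N\times W$ is compact, convex and metrizable.

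For $\tau\in[0,1]$ write $\langle\nu,\mu\rangle_\tau=\int\nu(p,\tau)\,d\mu(p)$. Given $x=(\nu,\mu)$ and $y=(\nu',\mu')$ in $D$, put $\tau=\mu(L)$ and $\tau'=\mu'(L)$, and define
$$h_g(x,y)=\langle\nu,\mu'\rangle_\tau-\langle\nu',\mu\rangle_\tau+\langle\kappa_g,\mu-\mu'\rangle_\tau+\tau(\tau'-\tau),\tag{7}$$
$$H(x,y)=\{z\in Y:g(z)\ge h_g(x,y)\ \ \forall g\in\Sigma\}.$$
We have $|h_g|\le3$ and $h_g(x,x)=0$, and $h_g(x,\cdot)$ is affine. Hence $3e\in H(x,y)$, $H(x,x)=C$, and $H(x,\cdot)$ is $C$-convex.

To prove that $H(\cdot,y)$ is $(-C)$-l.s.c., it suffices to show that
$$\limsup_{k\to\infty}\ \sup_{g\in\Sigma}\big(h_g(x_k,y)-h_g(x,y)\big)\le0\tag{8}$$
whenever $x_k=(\nu_k,\mu_k)\to x$. Note that $\tau_k=\mu_k(L)\to\tau$.

If $\tau>0$, then (8) holds because the pairing is continuous on $N\times W\times(0,1]$ and all $\kappa_g$ lie in the compact set $N$. If $\tau=0$, then $\mu=0$, and Lemma 4(a) gives
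$$h_g(x_k,y)-h_g(x,y)\le\langle\nu_k,\mu'\rangle_{\tau_k}-\langle\nu,\mu'\rangle_0+2\tau_k.$$
For every $\sigma\in(0,1]$,
$$\limsup_k\langle\nu_k,\mu'\rangle_{\tau_k}\le\lim_k\langle\nu_k,\mu'\rangle_\sigma=\langle\nu,\mu'\rangle_\sigma.$$
The last expression decreases to $\langle\nu,\mu'\rangle_0$ as $\sigma\downarrow0$. This proves (8). Thus (i)–(v) hold with $G\equiv\{0\}$.

It remains to check that no $x=(\nu,\mu)\in D$ is a solution.

- If $\mu\ne0$, let $\nu'$ maximize $\langle\cdot,\mu\rangle_\tau$ on $N$, and put $y=(\nu',0)$. Then $h_g(x,y)\le-\tau^2$ for all $g$, so $-\tau^2e\in H(x,y)$.
- If $\mu=0$, take $c$ from Lemma 4(c). Put $y=(\nu,\mu')$, where $\mu'$ is the unit mass at $\pi(c)$. Then $h_g(x,y)=-\kappa_g(\pi(c),0)\le-g(c)$ for all $g$, so $-c\in H(x,y)$.

Hence (III) fails. □

**THEOREM 2.** *For $Y$ and $C$ as in Section 2, the following are equivalent.*

(I) *$C$ satisfies ($\Delta$).*

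(II) *For all $X,D,G,H$ satisfying* (i)–(v) *and* (vi)′, *problem* (VEP 3) *has a solution.*

(III) *Statement* (II) *holds for those problems in which $H\equiv\{0\}$ and $G$ is single-valued, and is affine and continuous in each variable separately.*

*Proof.* The implication (I) $\Rightarrow$ (II) is [8, Theorem 2], and (II) $\Rightarrow$ (III) is clear.

Suppose that ($\Delta$) fails. Let $X=Y^*\times Y$, where $Y^*$ has the weak\* topology. Put $D=\Sigma\times C$, $B=\Sigma\times\{0\}$ and $H\equiv\{0\}$. For $x=(f,v)$ and $y=(f',v')$ define
$$G(x,y)=2\big(f(v')-f'(v)\big)e+v-v'.$$
This mapping is affine and continuous in each variable, and $G(x,y)=-G(y,x)$. So (i)–(v) hold.

Let $x=(f,v)\in D\setminus B$. Choose $f'\in\Sigma$ with $f'(v)=s(v)>0$, and put $a=(f',0)\in B$. Then
$$G(a,x)=2s(v)e-v\in s(v)e+C\subset\operatorname{int}C.$$
This proves (vi)′. It also shows that $x$ is not a solution, since $G(x,a)\in-\operatorname{int}C$.

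Let $x=(f,0)\in B$. By Lemma 1, there is $c\in C\setminus\{0\}$ with $f(c)=0$. Then $G(x,(f,c))=-c$, so $x$ is not a solution either. □

The counterexample in Theorem 2 is purely monotone. Under (vi) there is no counterexample of that kind.

**THEOREM 3.** *Let $Y$ and $C$ be as in Section 2. If $H\equiv\{0\}$ and* (i)–(vi) *hold, then* (VEP 3) *has a solution in $K$.*

*Proof.* We use the method of minimal upper semi-continuous mappings (see [12, Chapter 7]). Let $P$ be the set of functions $w:\Sigma\to[0,1]$ with $\sum_gw(g)=1$. It is complete in the $\ell^1$ metric. For $w\in P$ put $f_w=\sum_gw(g)g\in\Sigma$. For each $z\in Y$, the function $w\mapsto f_w(z)$ is continuous.

*Step 1: a minimal solution map.* By Lemma 3(a), the set
$$\Gamma=\{(w,x)\in P\times K:f_w\ge0\text{ on }M(x,y)\text{ for all }y\in K\}$$
is closed. Each section $\Gamma(w)$ is nonempty. Otherwise Lemma 3(a) would give a finite open cover $(O_i)$ of $K$ and points $y_i\in K$ such that $f_w$ takes a negative value on $M(x,y_i)$ for all $x\in O_i$. Lemmas 2 and 3(c) exclude this.

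By compactness and Zorn's lemma, there is a minimal closed set $T\subset\Gamma$ with all sections $T(w)$ nonempty. It has the following property:

(∗) If $O\subset P$ and $U\subset K$ are open and $T$ meets $O\times U$, then $T(w)\subset U$ for all $w$ in some nonempty open subset of $O$.

Indeed, by minimality the closed set $T\setminus(O\times U)$ has an empty section. The set of $w$ at which this happens lies in $O$, and it is open because $K$ is compact.

*Step 2: choice of a weight.* Suppose that no point of $K$ is a solution. For each $w\in P$ choose $x_w\in T(w)$. Take $y_w\in K$ and $c_w\in C_1$ as in Lemma 3(d), and $g_w\in\Sigma$ with $g_w(c_w)>0$. By Baire's theorem, there is $\eta>0$ such that $R_0=\{w:g_w(c_w)>\eta\}$ is nonmeagre. Put $\varepsilon_j=\eta/(4j)$.

Call $w$ *$(t,\varepsilon)$-good* if
$$t(\varepsilon e-c_w)\in M(x',(1-t)x_w+ty_w)\quad\text{for all }x'\text{ near }x_w.$$
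By Lemma 3(a) and (b), for given $w$ and $\varepsilon>0$ this holds for all small $t>0$.

Start with $O_0=P$ and $t_0=1$. Suppose that an open set $O_{i-1}$ and a nonmeagre set $R_{i-1}\subset O_{i-1}$ have been chosen. For some rational $t_i\in(0,t_{i-1}]$, the set $R$ of $(t_i,\varepsilon_i)$-good points of $R_{i-1}$ is nonmeagre. By the Banach category theorem [11, Chapter 16], there is a nonempty open $O\subset O_{i-1}$ such that $R\cap O'$ is nonmeagre for every nonempty open $O'\subset O$.

Pick $w_i\in R\cap O$, and denote its data by $x_i,y_i,c_i,g_i$. The sets $R_i$ will decrease, so $w_i$ is $(t_j,\varepsilon_j)$-good for all $j\le i$. Hence $x_i$ has an open neighbourhood $U_i$ in $K$ such that
$$t_j(\varepsilon_je-c_i)\in M(x',(1-t_j)x_i+t_jy_i),\qquad\forall x'\in U_i,\ 1\le j\le i.\tag{9}$$
The set $\{w:w(g_i)>0\}$ is open and dense in $P$. By (∗), there is an open ball $O_i$ of diameter less than $1/i$, with closure in $O$, such that $T(w)\subset U_i$ and $w(g_i)>0$ for all $w\in\overline{O_i}$. Put $R_i=R\cap O_i$. This completes the induction.

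The sets $\overline{O_i}$ have a common point $\bar w$, and $w_i\to\bar w$. Let $(x,y)$ be a cluster point of $(x_i,y_i)$ in $K\times K$. Since $T$ is closed, $x\in T(\bar w)\subset\bigcap_iU_i$. Moreover, $\bar w(g_i)>0$ for all $i$.

*Step 3: the contradiction.* Put $v_j=(1-t_j)x+t_jy$ and choose $z_1\in G(x,v_1)$. By (i) and (iv), there are $z_j\in G(x,v_j)$ with $z_j\le(t_j/t_1)z_1$.

Fix $j$. Since $G(x,\cdot)$ is $C$-l.s.c. at $v_j$, there are $i=i(j)\ge j$ and $z'\in G(x,(1-t_j)x_i+t_jy_i)$ with $z_j\le z'+t_j\varepsilon_je$. By monotonicity, $z'$ lies below every element of $M(x,(1-t_j)x_i+t_jy_i)$. So (9) gives
$$z_j\le t_j(2\varepsilon_je-c_{i(j)})\le2t_j\varepsilon_je.$$
For $g=g_{i(1)}$ we obtain $g(z_1)\le-t_1\eta/2$, and hence $g(z_j)\le-t_j\eta/2$ for all $j$. Therefore
$$f_{\bar w}(z_j)\le t_j\big(2\varepsilon_j-\bar w(g)\eta/2\big)<0$$
for large $j$. By Lemma 3(b), $f_{\bar w}$ then takes a negative value on $M(x,v)$ for some $v\in K$. This contradicts $(\bar w,x)\in\Gamma$. □

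## 4. Comparison of the cone conditions

**THEOREM 4.** (a) *Suppose that $C\setminus\{0\}$ contains an uncountable set all of whose finite sums of distinct elements are $\le e$. Then ($\Delta_0$) fails.*

(b) *There is a Banach space with a pointed, closed convex cone with nonempty interior that satisfies ($\Delta_0$) but not ($\Delta$).*

*Proof.* (a) Write $\aleph_1$ of the given elements as $c_r$, with distinct real indices $r$. Let $\mathcal A$ consist of the sets $\{c_r:r\in I\}$, where $I$ is an open interval with rational endpoints. For any positive function $u$, there are $k\ge1$ and distinct $r_1,\dots,r_k$ with $u(c_{r_i})>1/k$. Choose disjoint intervals $I_i\ni r_i$ and put $t_i=1$. The left side of (1) exceeds $1$, while the right side is at most $1$.

(b) We use Sierpiński's device of comparing a well-order with the order of the real line [13]. Fix distinct reals $r_\alpha$, $\alpha<\omega_1$. Call $F\subset\omega_1$ *increasing* or *decreasing* if $\alpha\mapsto r_\alpha$ has that property on $F$. We need the following fact:

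(∗∗) If $S_1,\dots,S_k\subset\omega_1$ are uncountable, one can choose distinct $\alpha_i\in S_i$ forming an increasing set. One can also choose them to form a decreasing set.

An uncountable set of reals has infinitely many condensation points. So there are disjoint intervals $I_i$ such that $r_\alpha\in I_i$ for uncountably many $\alpha\in S_i$. Go through the intervals from left to right, or from right to left, and each time choose such an $\alpha$ larger than the earlier ones. This proves (∗∗).

The family $Z$ of increasing sets is compact in $\{0,1\}^{\omega_1}$, and its finite members are dense in it. For $F\in Z$ put $b_\alpha(F)=1_F(\alpha)$. Let $Y$ be the closed linear span in $\mathcal C(Z)$ of $e=1$ and the functions $b_\alpha$. Let $C$ be the cone of nonnegative functions in $Y$. It is pointed, closed and convex, $e\in\operatorname{int}C$, and $s(z)=\max_Zz$.

*Condition ($\Delta$) fails.* Suppose that $f\in\Sigma$ is strictly positive. For some $k$, the set $\{\alpha:f(b_\alpha)>1/k\}$ is uncountable. By (∗∗), it contains a decreasing set $F$ with $k$ elements. Every increasing set meets $F$ in at most one point, so $\sum_{\alpha\in F}b_\alpha\le e$. Applying $f$ gives a contradiction. By Lemma 1, ($\Delta$) fails.

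*Condition ($\Delta_0$) holds.* For finite $F\in Z$, the identity
$$z(F)-z(\emptyset)=\sum_{\alpha\in F}\big(z(\{\alpha\})-z(\emptyset)\big)$$
holds for the generators of $Y$, hence for all $z\in Y$. Consequently,
$$c\in C_1,\ c(\emptyset)=0\quad\Longrightarrow\quad c\ge\eta b_\alpha\ \text{ for some }\alpha\text{ and some rational }\eta>0.\tag{10}$$

Let $\mathcal A$ be a countable family of subsets of $C_1$. For $A\in\mathcal A$ and rational $\eta>0$ put
$$S(A,\eta)=\{\alpha:a\ge\eta b_\alpha\text{ for some }a\in A\}.$$
Let $S_0$ be the union of those sets $S(A,\eta)$ that are countable. Then $S_0$ is countable. Let $f\in\Sigma$ be a countable convex combination, with all weights positive, of the evaluations at $\emptyset$ and at $\{\alpha\}$, $\alpha\in S_0$.

Let $c\in C_1$. If $f(c)>0$, put $u(c)=f(c)/2$. If $f(c)=0$, choose $\alpha(c)$ and $\eta(c)$ as in (10), and put $u(c)=\eta(c)/2$. In the second case $\alpha(c)\notin S_0$. Hence $S(A,\eta(c))$ is uncountable whenever $c\in A\in\mathcal A$.

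Take $c_i\in A_i\in\mathcal A$ and $t_i\ge0$, and let $m$ be the right side of (1). Put $J=\{i:f(c_i)=0\}$. First,
$$\sum_{i\notin J}t_if(c_i)\le s\Big(\sum_it_ic_i\Big)\le m.$$
Next, by (∗∗), some $F\in Z$ meets all the sets $S(A_i,\eta(c_i))$, $i\in J$. For $i\in J$ choose $a_i\in A_i$ with $a_i(F)\ge\eta(c_i)$, and for $i\notin J$ put $a_i=c_i$. Evaluating $\sum t_ia_i$ at $F$ gives
$$\sum_{i\in J}t_i\eta(c_i)\le m.$$
The average of the last two inequalities is (1). □

**REMARK 2.** (i) For the cone in Theorem 4(b), every problem satisfying (i)–(vi) has a Pareto solution, although no strictly positive functional exists. For the same cone, some problem satisfying (i)–(v) and (vi)′ has none.

(ii) Theorem 4(a) applies to the positive cone of $\ell^\infty(I)$ for uncountable $I$, with $e=1$. In this space the counterexample in Theorem 1 can be made single-valued and affine in $y$. Put $H(x,y)=(h_{g_\iota}(x,y))_{\iota\in I}$, where $h_g$ is given by (7) and the $g_\iota$ are the coordinate functionals. The estimates following (7) apply without change.
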